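# DONSKER'S THEOREM FOR EMPIRICAL PROCESSES OF LINEAR SEQUENCES WITH SUMMABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $\{x_j\}$ be independent and identically distributed, let $\eta_n=\sum_j a_jx_{n+j}$, and let $Z_n$ be the empirical process of $\eta_1,\dots,\eta_n$. Binary $x_j$ with $a_j=2^{-j}$ $(j\ge1)$ give the model case of Billingsley's theorem on functions of mixing processes (Theorem 22.2 in [4]), which Yoshihara [16] extended to strong mixing. For general coefficients, weak convergence of $Z_n$ has been obtained when the law of $x_0$ is smooth (Doukhan and Surgailis [9], Wu [15]), or when the $a_j$ decrease at a prescribed rate (Dedecker [5], Durieu and Tusche [10]). We show that neither assumption is needed. If $\sum|a_j|<\infty$, if $\eta_0$ has a bounded density, and if $\int_0^\infty P(|x_0|>t)^{1/2}dt<\infty$, then $Z_n$ converges weakly to a continuous Gaussian process. We also show that summability cannot be replaced by a weaker condition on the sizes $|a_j|$, that no rate of decrease can replace the bounded density, and that the corresponding statement for nonlinear functions is false (Section 6).

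**1. The main result.** Let $\{x_j,\ -\infty<j<\infty\}$ be i.i.d. nondegenerate random variables with mean zero, and put

$$\eta_n=\sum_{j=-\infty}^{\infty}a_jx_{n+j}. \tag{1}$$

One-sided moving averages are included. Our moment condition is

$$\int_0^\infty P(|x_0|>t)^{1/2}\,dt<\infty . \tag{2}$$

It implies $Ex_0^2<\infty$, and it holds if $E|x_0|^{2+\delta}<\infty$ for some $\delta>0$. Let $F$ be the distribution function of $\eta_0$, let $F_n$ be the empirical distribution function of $\eta_1,\dots,\eta_n$, and define

$$Z_n(t)=n^{1/2}\{F_n(t)-F(t)\},\qquad -\infty<t<\infty . \tag{3}$$

We write $\|\cdot\|$ for the supremum over $t$ and $1\{\cdot\}$ for an indicator.

When $x_0$ is discrete, (1) need not be strongly mixing [1], so the theorems for mixing sequences do not apply to it directly. In [4] and [16], this difficulty is met by requiring $x_{-k},\dots,x_k$ to determine $F(\eta_0)$ up to an exponentially small error. In [3], Berkes, Hörmann and Schauer allowed a polynomial error. In [5], Dedecker proved a theorem which, with the usual $L^2$ coupling bound, covers one-sided sequences with a bounded density and $a_j=O(|j|^{-2-\delta})$. In [7] and [10], singular $F$ is admitted, at the price of faster decrease.

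On the other hand, Doukhan and Surgailis [9] and Wu [15] reached the short memory condition $\sum|a_j|<\infty$, but under smoothness assumptions on the law of $x_0$. The general theory of Phandoidaen and Richter [14] likewise assumes a regular conditional law. The following theorem needs no smoothness of $x_0$ and no rate, and the positions of the coefficients play no part in it.

**Theorem 1.** *Suppose that (2) holds, that $\sum|a_j|<\infty$, and that $F$ has a density bounded by $L$. Then*

$$Z_n\xrightarrow{\mathscr D}Z\quad\text{in } D[-\infty,\infty],$$

*where $Z$ is a centered Gaussian process with continuous paths vanishing at $\pm\infty$, and*

$$EZ(s)Z(t)=\lim_{n\to\infty}\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)\operatorname{Cov}\big(1\{\eta_0\le s\},1\{\eta_k\le t\}\big). \tag{4}$$

*Moreover, $\sup_nE\|Z_n\|$ is bounded by a constant depending only on $L\sum|a_j|$ and the law of $x_0$.* (cf. Theorem 22.2 in [4], Theorem 2 in [16].)

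For many coefficient sequences, the assumption on $F$ holds automatically.

**Corollary.** *Suppose that (2) holds, that $\sum|a_j|<\infty$, and that*

$$\frac{1}{h^2\log(1/h)}\sum_{|a_j|\le h}a_j^2\longrightarrow\infty\qquad(h\downarrow0).$$

*Then $F$ has a bounded density, and so Theorem 1 applies.*

This covers every nondegenerate centered law satisfying (2) when $|a_j|$ is of exact order $|j|^{-p}$ with $p>1$, or of exact order $|j|^{-1}(\log|j|)^{-2}$.

If all $a_j$ have the same sign, the covariances in (4) are nonnegative by Harris's inequality, and the series converges absolutely. In general we claim only the limit (4). We do not know whether finite variance can replace (2). This condition is familiar from the empirical central limit theorem in $L^1$ [8], and its full strength is used only at the end of Lemma 6.

The proof chains smoothed indicators, as in [7]. At each resolution we integrate out the $x_j$ in three groups, according to the size of $|a_j|$. The large coefficients are treated by a moment expansion in the spirit of [4] and [16], combined with Stein's resampling identity and an exponential weighting device from [2]. The other two groups are treated by Fourier analysis. The averaging over frequencies and the use of sumsets there go back to work on concentration functions by Esseen and Halász [11], [12].

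**2. A moment lemma.** In Sections 2–5 we normalize so that $Ex_0^2=1$ and $\sum|a_j|=1$. The letter $K$ stands for constants, varying from line to line, which depend only on $L$ and the law of $x_0$. We write $\|\cdot\|_p$ for the norm in $L^p(P)$, and put

$$\chi(t)=(1+t^2)^{-1},\qquad Q(Y,r)=\sup_yP(|Y-y|\le r).$$

Since $|W|\le2E|W|$ with probability at least $1/2$, independent $Y$ and $W$ satisfy

$$Q(Y,r)\le2Q(Y+W,\ r+2E|W|). \tag{5}$$

**Lemma 1.** *Let $Y_k=y_k+\sum_jb_{kj}x_j$ $(1\le k\le n)$, where the $y_k$ are constants and all the sums $\sum_j|b_{kj}|$ and $\sum_k|b_{kj}|$ are at most $1$. Suppose that $Q(Y_k,r)\le K_0(r+e_k)$ for all $r>0$, where $e_k\ge0$. If $0\le c_k\le1$, $0<h\le1/2$, and $p\ge2$ is an integer, then*

$$\Big\|\sup_t\sum_kc_k\,\chi\Big(\frac{t-Y_k}{h}\Big)\Big\|_p\le Kh^{-2/p}\Big\{\sum_kc_k(h+e_k)+\Big(\sum_kc_k\Big)^{1/2}\Big\}, \tag{6}$$

*where $K$ depends only on $p$ and $K_0$.*

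**Proof.** We may replace $\chi$ by the indicator of $[-1,1]$, since $\chi$ is dominated by a summable combination of its translates. Put $s_{kl}=(\sum_j|b_{kj}b_{lj}|)^{1/2}$, so that $\sum_ls_{kl}^2\le1$.

Fix $k_1,\dots,k_p$, not necessarily distinct, and write $r$ for $k_r$ in subscripts. With $\rho_r=h+\sum_{r'\ne r}s_{rr'}$ and $\ell=\log(1/h)$, we claim that

$$P\big(\text{for some }t,\ |Y_r-t|\le h\text{ for all }r\big)\le Kh^{-1}\ell^p\prod_{r=1}^p(\rho_r+e_r). \tag{7}$$

Assign each $j$ to an index $o(j)$ which maximizes $|b_{rj}|$ over $r$. Write $Y_r=y_r+U_r+W_r$, where $U_r$ collects the terms with $o(j)=r$. The squares of the coefficients of $W_r$ sum to at most $\rho_r^2$. Put

$$\theta_j=\min\{2s_{r,o(j)}/|b_{rj}|:\ r\ne o(j),\ b_{rj}\ne0\},$$

with $\min\emptyset=\infty$. Since $b_{rj}^2\le|b_{rj}b_{o(j)j}|$, we have

$$\theta_j\ge2,\qquad\sum_j\theta_j^{-2}\le p^2,\qquad\sum_{o(j)=r}|b_{rj}|\theta_j^{-1}\le\rho_r . \tag{8}$$

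Hence $J=\{j:|x_j|>\theta_j\}$ is a.s. finite. The variables $m_r=\sum_{j\in J,\,o(j)=r}|b_{rj}|$ are independent, and $Em_r\le\rho_r$.

Condition on $J$ and on $(x_j)_{j\in J}$. The remaining $x_j$ are then independent. By (8), their joint law has a density at most $K$ with respect to the original product law. The random terms of $W_r$ are bounded by $2\rho_r$ and have total variance at most $4\rho_r^2/3$. By Bernstein's inequality, $W_r$ lies within $K\ell\rho_r$ of its conditional mean, except with conditional probability $h^p$.

The $U_r$ are conditionally independent. The density bound and (5) show that the conditional concentration function of $U_r$ at $w$ is at most $K(w+e_r+\rho_r+m_r)$.

Let $r_0$ minimize $\rho_r$. Outside the exceptional events, the event in (7) confines each $U_r-U_{r_0}$ to a conditionally nonrandom interval of length $K\ell\rho_r$. Its conditional probability is therefore at most

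$$ph^p+K\prod_{r\ne r_0}(\ell\rho_r+e_r+m_r).$$

Taking expectations and using $\rho_r\ge h$, we obtain (7).

Now expand the $p$-th power in (6) and apply (7). Each term of $\prod(\rho_r+e_r)$ is described by a directed graph on $\{1,\dots,p\}$. A vertex $r$ either carries the factor $h+e_r$, or sends one arrow to some $r'\ne r$ and carries $s_{rr'}$.

Summation over the index of a vertex which sends an arrow and receives none gives $\sum_kc_ks_{kl}\le(\sum c_k)^{1/2}$. When such vertices have been removed one after another, there remain isolated vertices and disjoint cycles. An isolated vertex gives $\sum c_k(h+e_k)$. A cycle of length $m\ge2$ gives the trace of the $m$-th power of the symmetric matrix $((c_kc_l)^{1/2}s_{kl})$. This is at most the $m$-th power of its Hilbert–Schmidt norm, and hence at most $(\sum c_k)^{m/2}$. Since $h^{-1/p}\ell\le Kh^{-2/p}$, (6) follows. ∎

**3. The large coefficients.** For a function $\Phi$ of $x=(x_j)$, let $\Phi_k$ be the same function of $(x_{j+k})_j$, and put $S_n\Phi=\sum_{k=1}^n(\Phi_k-E\Phi)$.

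For $B\subset\mathbb Z$, let $E_B$ denote integration with respect to the $x_j$, $j\in B$, and put $\Delta_j=1-E_{\{j\}}$. These are commuting orthogonal projections. The Efron–Stein inequality states that $\|(1-E_B)\Phi\|_2^2\le\sum_{j\in B}\|\Delta_j\Phi\|_2^2$.

If $\Phi$ is square integrable with values in a Hilbert space, then

$$\|S_n\Phi\|_2\le n^{1/2}\sum_j\|\Delta_j\Phi\|_2, \tag{9}$$

$$\|S_n\Phi\|_2^2\le n|B|\sum_j\|\Delta_j\Phi\|_2^2\qquad\text{if }E_B\Phi=0. \tag{10}$$

Indeed, (9) follows by applying the Efron–Stein inequality to $S_n\Phi$. In the situation of (10), projecting each factor gives

$$|E\langle\Phi,\Phi_k\rangle|\le\|(1-E_{B+k})\Phi\|_2\,\|(1-E_{B-k})\Phi\|_2 .$$

We then sum over $k$, using the Schwarz and Efron–Stein inequalities.

Fix a distribution function $G$ whose density is a Schwartz function with Fourier transform supported in $[-1,1]$. Then $\psi(t)=G(t)-G(t/2)$ is a Schwartz function with Fourier transform supported in the same interval. From now on $h$ is a negative power of $2$, $\eta=\eta_0$, and

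$$\Gamma_h(t)=G\Big(\frac{t-\eta}{h}\Big),\qquad\Psi_h(t)=\psi\Big(\frac{t-\eta}{h}\Big)=\Gamma_h(t)-\Gamma_{2h}(t).$$

We measure such random functions by the seminorm

$$[\Phi]_n=n^{-1/2}\Big(E\|S_n\Phi\|+\sup_t\|S_n\Phi(t)\|_2\Big).$$

**Lemma 2.** *If $|A|\le h^{-0.95}$ and $n\ge h^{-1.99}$, then $[(1-E_A)\Psi_h]_n\le Kh^{0.001}$.*

**Proof.** Put $\Phi=(1-E_A)\Psi_h$ and $S=S_n\Phi$. Let $S^{(k)}$ be obtained from $S$ by replacing the $x_i$, $i\in A+k$, by independent copies $x_i'$. Put

$$T_k=\|S-S^{(k)}\|,\qquad M=\sup_t\sum_{k=1}^n|\Phi_k(t)| .$$

Let $\tilde\eta_l$ be obtained from $\eta_l$ by replacing the $x_{l+j}$, $j\in A$, by fresh copies, independently for each $l$. Then $(E_A\Psi_h)_l(t)$ is the conditional expectation of $\psi((t-\tilde\eta_l)/h)$ given $x$. Both $(\eta_l)$ and $(\tilde\eta_l)$ satisfy the hypotheses of Lemma 1 with $e_l=0$. Taking $p=4000$, we get

$$EM\le Kh^{-0.0005}(nh+n^{1/2})\le Knh^{0.994}.$$

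Next we estimate $T_k$. The replacement moves $\eta_l$ and $\tilde\eta_l$ by at most

$$d_l=\sum_{i\in A+k}|a_{i-l}||x_i-x_i'|,\qquad\text{and}\qquad\sum_ld_l\le R:=\sum_{i\in A+k}|x_i-x_i'| .$$

Also $|\psi(v)-\psi(v')|\le K\min(1,|v-v'|)\{\chi(v)+\chi(v')\}$.

Condition on $x_i,x_i'$ for $i\in A+k$. By (5), Lemma 1 applies to $(\eta_l)$ and $(\tilde\eta_l)$, before and after the replacement, with

$$c_l=\min(1,d_l/h),\qquad e_l=\sum_{i\in A+k}|a_{i-l}| .$$

Here $\sum c_l\le R/h$ and $\sum e_l\le|A|$. So the conditional $L^{4000}$ norm of $T_k$ is at most

$$Kh^{-0.0005}\{R+|A|+(R/h)^{1/2}\}. \tag{11}$$

Put $R^*=4h^{-0.975}$ and $T^*=h^{-0.99}$. If $R\le R^*$, then (11) is at most $Kh^{0.002}T^*$, and the conditional mean of $T_k1\{T_k>T^*\}$ is at most $Kh^7$. If $R>R^*$, then (11) is at most $Kh^{-0.013}R$. Since $ER\le R^*/2$ and $\operatorname{Var}R\le2|A|$,

$$ER\,1\{R>R^*\}\le4\operatorname{Var}R/R^*\le2h^{0.025}.$$

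Thus $ET_k1\{T_k>T^*\}\le Kh^{0.012}$, and

$$T^*EM+\sum_{k=1}^nET_k1\{T_k>T^*\}\le Knh^{0.004}. \tag{12}$$

Because $E_A\Phi=0$, the variable $\Phi_k(t)$ is orthogonal to every bounded function of $S^{(k)}$. In particular, (12) gives

$$ES(t)^2=\sum_kE\,\Phi_k(t)\{S(t)-S^{(k)}(t)\}\le Knh^{0.004}.$$

It remains to bound $E\|S\|$. The function $S$ is bounded and has spectrum in $[-1/h,1/h]$. Bernstein's inequality $\|S'\|\le\|S\|/h$ therefore gives $\|S\|\le2\sup_{t\in h\mathbb Z}|S(t)|$.

Consider first the grid points with $|t|>h^{-2}$. For real $y,z$,

$$\sum_{t\in h\mathbb Z}t^2\Big|\psi\Big(\frac{t-y-z}{h}\Big)-\psi\Big(\frac{t-y}{h}\Big)\Big|^2\le Kz^2h^{-2}(1+y^2).$$

Take $z=a_jx_j$ and $y=\eta-z$, which are independent. In the space $\ell^2$ of these grid points we obtain $\|\Delta_j\Phi\|_2\le Kh|a_j|$. By (9), these points contribute at most $Kn^{1/2}h$.

Let $\Theta$ consist of the pairs $\theta=(t,\pm)$ with $t\in h\mathbb Z$ and $|t|\le h^{-2}$. Write $S(\theta)=\pm S(t)$, and similarly for $\Phi_k$. Put $\kappa=n^{1/2}h^{0.002}$, so that $\kappa\ge T^*$. Let $\omega$ be the probability vector on $\Theta$ proportional to $\exp(S(\theta)/\kappa)$, and define $\omega^{(k)}$ from $S^{(k)}$ in the same way. Then

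$$\max_\theta S(\theta)\le\langle S,\omega\rangle+\kappa\log|\Theta| .$$

If $T_k\le\kappa$, then $|\omega_\theta-\omega^{(k)}_\theta|\le7\omega_\theta T_k/\kappa$ for each $\theta$. In all cases $\sum_\theta|\omega_\theta-\omega^{(k)}_\theta|\le7T_k/\kappa$. Using the orthogonality again, and separating the cases $T_k\le T^*$ and $T_k>T^*$, we find from (12) that

$$E\langle S,\omega\rangle=\sum_kE\langle\Phi_k,\omega-\omega^{(k)}\rangle\le K\kappa^{-1}nh^{0.004}=K\kappa .$$

Since $|\Theta|\le Kh^{-3}$, the lemma follows. ∎

**4. The intermediate and small coefficients.** Let $\varphi$ be the characteristic function of $x_0$. Fix $c_0\in(0,1]$ such that

$$1-|\varphi(z)|^2\ge z^2/2\qquad(|z|\le c_0). \tag{13}$$

For $B\subset V\subset\mathbb Z$, put $U=\sum_{j\in V}a_jx_j$ and $\beta=\sum_{j\in V}|a_j|$. Let $\rho>0$ satisfy $\rho\ge\|U\|_2$. For real $u$, put $s_j=(1-|\varphi(ua_j)|^2)^{1/2}$ on $V$ and $s_j=0$ elsewhere, and define

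$$D=\sum_js_j^2,\qquad D_B=\sum_{j\in B}s_j^2,\qquad\Lambda=\beta(|u|+\rho^{-1}),$$

$$v(u)=\max_{\nu=0,1}\ n^{-1}E\big|S_n(1-E_B)(U/\rho)^\nu e^{iuU}\big|^2 .$$

**Lemma 3.** *We have*

$$v(u)\le K\{1+\Lambda^2(1+D)^{-3/2}\}, \tag{14}$$

*and, if $B$ is finite,*

$$v(u)\le K|B|\log(e+\Lambda)\,\frac{1+D}{1+D_B}. \tag{15}$$

**Proof.** Put $f=(U/\rho)^\nu e^{iuU}$ and $\Phi=(1-E_B)f$. Let $b_j=a_j1\{j\in V\}$, $y_j=s_j+|b_j|/\rho$, and

$$d(k)=\Big\{\sum_j(s_j-s_{j-k})^2\Big\}^{1/2}.$$

Since $s_j\le|ub_j|$, we have $\sum y_j\le\Lambda$. We first show that

$$|E\Phi\bar\Phi_k|\le K\min\Big(1,\sum_jy_jy_{j-k}\Big)e^{-d(k)^2/4}. \tag{16}$$

For $J\subset\mathbb Z$, let $x^J$ agree with $x$ off $J$ and with an independent copy of $x$ on $J$. Put $\gamma(J)=Ef(x)\bar f_k(x^J)$. Then

$$E\Phi\bar\Phi_k=\gamma(\emptyset)-\gamma(B)-\gamma(B+k)+\gamma(B\cup(B+k)).$$

We may write $\gamma(J)=E(\sum\alpha_j)^\nu(\sum\alpha_j')^\nu\prod z_j$, with the independent triples

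$$\alpha_j=b_jx_j/\rho,\qquad\alpha_j'=b_{j-k}x^J_j/\rho,\qquad z_j=\exp\{iu(b_jx_j-b_{j-k}x_j^J)\}.$$

Whether or not $j\in J$,

$$|Ez_j|\le(1-s_j^2)^{1/2}(1-s_{j-k}^2)^{1/2}+s_js_{j-k}.$$

The right side is the cosine of $\arcsin s_j-\arcsin s_{j-k}$. Hence $w_j=(1-|Ez_j|^2)^{1/2}$ is at least $|s_j-s_{j-k}|$. As $\alpha_j$ is centered, $|E\alpha_jz_j|\le\|\alpha_j\|_2w_j$, and likewise for $\alpha_j'$.

Put $w^2=\sum w_j^2$. Expanding the sums and using the Schwarz inequality, we get

$$\Big|E\Big(\sum\alpha_j\Big)^{\nu_1}\Big(\sum\alpha_j'\Big)^{\nu_2}\prod z_j\Big|\le K(1+w^2)e^{-w^2/2}\le Ke^{-d(k)^2/4}$$

for $\nu_1,\nu_2\in\{0,1\}$. The same bound holds if one index is omitted throughout. In particular $|\gamma(J)|\le Ke^{-d(k)^2/4}$.

For $j\notin J$, the difference $\gamma(J)-\gamma(J\cup\{j\})$ is a sum of at most four terms. Each is the product of such an expectation, with $j$ omitted, and the covariance of two functions of $x_j$ whose standard deviations are at most $y_j$ and $y_{j-k}$. So the difference is at most $Ky_jy_{j-k}e^{-d(k)^2/4}$ in modulus. Adding the points of $B$ one at a time proves (16).

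Now $v(u)$ is at most the sum of the right side of (16) over $k$. If $D<1$, this sum is at most $K\Lambda^2$, and (14) holds. Suppose that $D\ge1$, and put $P(r)=\{k:d(k)\le r\}$. The lags outside $P(D^{1/2})$ contribute at most $K\Lambda^2e^{-D/4}$. Each $k\in P(D^{1/2})$ satisfies $\sum_js_js_{j-k}\ge D/2$, and therefore $|P(D^{1/2})|\le2\Lambda^2/D$.

The function $d$ is subadditive, so $P(r)+P(r')\subset P(r+r')$. The sum of two finite nonempty sets of $m$ and $m'$ integers has at least $m+m'-1$ elements. Applying this to a sum of $\lfloor D^{1/2}/r\rfloor$ copies of $P(r)$, we obtain

$$|P(r)|\le1+4r\Lambda^2D^{-3/2}\qquad(0<r\le D^{1/2}).$$

Summation of $e^{-d(k)^2/4}$ over $P(D^{1/2})$ now gives (14).

We turn to (15). Since $\|\Delta_j\Phi\|_2\le\|\Delta_jf\|_2\le y_j$, (10) gives $v(u)\le2|B|(1+D)$. This proves (15) when $D_B\le32\log(e+\Lambda)$.

Otherwise, by (16), the lags with $d(k)^2>D_B/4$ contribute at most $K$. Every other lag satisfies $\sum_{j\in B}s_js_{j-k}\ge D_B/2$. By Young's inequality,

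$$\sum_k\Big(\sum_{j\in B}s_js_{j-k}\Big)^2\le\Big(\sum_{j\in B}s_j\Big)^2D\le|B|D_BD .$$

So there are at most $4|B|D/D_B$ such lags, and (15) follows. ∎

**Lemma 4.** *If also $\rho\ge h$, then*

$$E\|S_n(1-E_B)E_{V^c}\Psi_h\|^2\le Kn\rho^2h\int_{|u|\le1/h}v(u)\,du .$$

**Proof.** Let $\mu$ be the law of $\eta-U$. The function to be estimated is $\mu*H$, where $H(t)=S_n(1-E_B)\psi((t-U)/h)$. By (5), $\mu$ gives mass at most $K\rho$ to every interval of length $\rho$. Hence, with $I_m=[m\rho,(m+1)\rho]$,

$$\|\mu*H\|\le K\rho\sum_{m\in\mathbb Z}\sup_{I_m}|H| . \tag{17}$$

Since $\rho\ge h$, we have $\sup_{I_m}H^2\le Kh^{-1}\int_{I_m}(H^2+h^2H'^2)$. The Schwarz inequality with weights $1+m^2$ gives

$$\|\mu*H\|^2\le K\rho^2h^{-1}\int(1+t^2/\rho^2)(H^2+h^2H'^2)\,dt .$$

The Fourier transform of $H$ is $h\hat\psi(hu)\,S_n(1-E_B)e^{iuU}$. That of $hH'$ has the same form, with $\psi'$ in place of $\psi$. Multiplication by $t$ corresponds to differentiation in $u$. By Plancherel's theorem and $h\le\rho$, the last integral has expectation at most $Knh^2\int_{|u|\le1/h}v(u)\,du$. ∎

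**Lemma 5.** *Let $h^{1.001}\le\lambda\le h$, $A=\{j:|a_j|>h^{0.95}\}$ and $C=\{j:|a_j|>c_0\lambda\}$. Then $[(E_A-E_C)\Psi_h]_n\le Kh^{0.02}$ for all $n$.*

**Proof.** Take $V=A^c$, $B=C\setminus A$ and $\rho^2=h^{0.95}$. Then $\|U\|_2\le\rho$ and $E_A-E_C=(1-E_B)E_{V^c}$. We may assume $B\ne\emptyset$.

For $|u|\le1/h$ we have $\Lambda\le2/h$. Taking the geometric mean of (14) and (15) with weights $2/5$ and $3/5$ eliminates $D$:

$$v(u)\le K+K\log(1/h)\,h^{-4/5}|B|^{3/5}(1+D_B)^{-3/5}.$$

Let $\tilde x=x_0-x_1$ and $q=P(|\tilde x|\ge1)$. Since $E\tilde x^2=2$, $q$ is positive. Let $W$ be distributed as $a_j\tilde x$, where $j$ is uniform on $B$ and $\tilde x$ is independent of $j$ and conditioned on $|\tilde x|\ge1$. Then $|W|\ge c_0\lambda$ and

$$D_B\ge q|B|\,E(1-\cos uW).$$

The mean of $\{1+q|B|(1-\cos z)\}^{-3/5}$ over a period is at most $K|B|^{-1/2}$. As a function of $u$, $\cos uW$ has period at most $K/\lambda$. So Jensen's inequality gives

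$$\int_{|u|\le1/h}(1+D_B)^{-3/5}du\le K\lambda^{-1}|B|^{-1/2}.$$

Since $|B|\le K/\lambda$, we obtain $h\int_{|u|\le1/h}v(u)\,du\le Kh^{-0.91}$. Lemma 4 completes the proof. ∎

**Lemma 6.** *If $V\subset\{j:|a_j|\le c_0h\}$, then for all $n$*

$$[E_{V^c}\Gamma_h]_n\le K\Big(\sum_{j\in V}|a_j|+h^{1/4}\Big).$$

**Proof.** Let $\rho$ be the smallest power of $2$ which is at least $\max(h,\|U\|_2)$. Then $\rho\le2h^{1/2}$, and

$$\Gamma_h=\Gamma_\rho+\sum_{h\le h'<\rho}\Psi_{h'},$$

where $h'$ runs over powers of $2$.

If the sum is nonempty, then $\|U\|_2>\rho/2$. By (13), $D\ge u^2\rho^2/8$ for $|u|\le1/h$. So (14), with $B=V$, gives

$$v(u)\le K\{1+\beta^2\rho^{-2}(1+|u|\rho)^{-1}\}.$$

By Lemma 4,

$$[E_{V^c}\Psi_{h'}]_n^2\le K\{\rho^2+\beta^2(h'/\rho)\log(1+\rho/h')\}.$$

The square roots of these bounds sum to at most $K\{\rho\log(1/h)+\beta\}\le K(h^{1/4}+\beta)$.

For the remaining term, put $H(t)=S_nG((t-U)/\rho)$. By (17),

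$$\|S_nE_{V^c}\Gamma_\rho\|\le K\int(|H|+\rho|H'|)\,dt .$$

In view of (9) and Minkowski's inequality, it suffices to show, for $g=G$ and for $g=G'$, that

$$\int\|\Delta_jg((t-U)/\rho)\|_2\,dt\le K|a_j|\qquad(j\in V). \tag{18}$$

If $|z|\le d$ and $r=\max(\rho,d)$, then

$$|g((t-z)/\rho)-g(t/\rho)|\le K(d/r)\chi(t/r).$$

Put $U^*=U-a_jx_j$, which is independent of $x_j$. Since $\|U^*\|_2\le r$, the Schwarz inequality with weight $1+t^2/r^2$ gives

$$\int\|\chi((t-U^*)/r)\|_2\,dt\le Kr .$$

Apply these two bounds with $d=2^m|a_j|$ on the events $\{|x_j|\le1\}$ (for $m=0$) and $\{2^{m-1}<|x_j|\le2^m\}$ (for $m\ge1$). The left side of (18) is then at most

$$K|a_j|\Big\{1+\sum_{m\ge1}2^mP(|x_0|>2^{m-1})^{1/2}\Big\},$$

and the series converges by (2). ∎

**5. Proof of Theorem 1.** Put

$$m_0=1000,\qquad m_{i+1}=\lfloor1.001m_i\rfloor,\qquad h_i=2^{-m_i}.$$

Then $m_{i+1}\ge1.0005m_i$ and $h_{i+1}\ge h_i^{1.001}$. For large $n$, let $N=N(n)$ be the first $i$ with $h_i\le n^{-0.501}$. Then $n\ge h_N^{-1.99}$.

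Write $C_i=\{j:|a_j|>c_0h_i\}$, $E_i=E_{C_i}$ and $\Gamma^i=\Gamma_{h_i}$. We shall prove that, for $0\le l<N$,

$$[\Gamma^N-\Gamma^l]_n\le K\Big(h_l^{0.001}+\sum_{|a_j|\le h_l}|a_j|\Big). \tag{19}$$

Summation by parts gives

$$\begin{aligned}\Gamma^N-\Gamma^l={}&\sum_{i=l+1}^N(1-E_i)(\Gamma^i-\Gamma^{i-1})+E_N\Gamma^N-E_{l+1}\Gamma^l\\&+\sum_{i=l+1}^{N-1}(E_i-E_{i+1})\Gamma^i .\end{aligned} \tag{20}$$

In the first sum, $\Gamma^i-\Gamma^{i-1}$ is the sum of the $\Psi_h$ with $h_i\le h<h_{i-1}$. For each such $h$, let $A=\{j:|a_j|>h^{0.95}\}$, so that $|A|\le h^{-0.95}$, and write

$$1-E_i=(1-E_A)+(E_A-E_i).$$

Lemma 2, and Lemma 5 with $\lambda=h_i$, give $[(1-E_i)\Psi_h]_n\le Kh^{0.001}$. So the first sum obeys the bound in (19). The next two terms of (20) obey it by Lemma 6.

For the last sum, let $W_i=\{j:|a_j|\le h_i^{10}\}$. By Lemma 6,

$$[(E_i-E_{i+1})E_{W_i}\Gamma^i]_n\le K\Big(h_i^{1/4}+\sum_{h_i^{10}<|a_j|\le h_i}|a_j|\Big).$$

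Because $m_i$ grows geometrically, each $j$ occurs here for a bounded number of values of $i$. These terms therefore sum to at most the bound in (19).

There remains $\Phi=(E_i-E_{i+1})(1-E_{W_i})\Gamma^i$. Let $\mathscr H$ be the Hilbert space with squared norm $\int(f^2+f'^2)$. It is continuously embedded in $C_0(\mathbb R)$. The map

$$y\mapsto G((\cdot-y)/h)-G(\cdot/h)$$

is Lipschitz from $\mathbb R$ to $\mathscr H$, with constant $Kh^{-3/2}$. Since $\sum_{j\in W_i}a_j^2\le h_i^{10}$, we have in $L^2(P;\mathscr H)$

$$\|\Delta_j\Phi\|_2\le Kh_i^{-3/2}\min(|a_j|,h_i^5).$$

Moreover $E_{i+1}\Phi=0$ and $|C_{i+1}|\le Kh_i^{-1.001}$. By (10),

$$[\Phi]_n^2\le Kh_i^{-1.001}h_i^{-3}h_i^5\le Kh_i^{0.9}.$$

This proves (19).

The same Lipschitz bound and (9) give $[\Gamma^0]_n\le K$. With dominated convergence they also give, for fixed $l$,

$$\sup_n\,[\Gamma^l-E_{\{|j|>m\}}\Gamma^l]_n\to0\qquad(m\to\infty).$$

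Hence, for each $\varepsilon>0$, there is a random function $\Phi^\varepsilon$, with values in $[0,1]$ and depending on finitely many $x_j$, such that

$$\limsup_n\,[\Gamma^N-\Phi^\varepsilon]_n\le\varepsilon . \tag{21}$$

By the central limit theorem for $m$-dependent sequences in a Hilbert space, $n^{-1/2}S_n\Phi^\varepsilon$ converges in law in $\mathscr H$, and so in $C_0(\mathbb R)$, to a centered Gaussian element.

Put $Y_n=n^{-1/2}S_n\Gamma^N$. By (21), the laws of the $Y_n$ on $C_0(\mathbb R)$ form a Cauchy sequence for the Prokhorov metric. Their limit is a limit of centered Gaussian laws, and is therefore the law of a centered Gaussian element $Z$. By (19) with $l=0$, we also have $E\|Y_n\|\le K$.

We now remove the smoothing. We have $Y_n(t)=\int Z_n(t-h_Nz)\,dG(z)$. Since $F_n$ is monotone and $F$ is Lipschitz,

$$Z_n(t)\le Z_n(t+z)+Ln^{1/2}z\qquad(z\ge0).$$

Put $\delta_n=n^{-0.5005}$, so that $\delta_n/h_N\ge n^{0.0005}$. As $\|Z_n\|\le n^{1/2}$ and $G$ has all moments,

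$$Y_n(t-\delta_n)-\varepsilon_n\le Z_n(t)\le Y_n(t+\delta_n)+\varepsilon_n\qquad\text{for all }t, \tag{22}$$

where $\varepsilon_n$ is nonrandom and $\varepsilon_n\le Kn^{-0.0005}$.

The tightness of $Y_n$ in $C_0(\mathbb R)$ and (22) imply that $\|Z_n-Y_n\|\to0$ in probability. Hence $Z_n\xrightarrow{\mathscr D}Z$. From (22) we also get $E\|Z_n\|\le K$ for $n$ beyond an absolute constant, and for the remaining $n$ this is trivial.

Finally, the fourth moments of $n^{-1/2}S_n\Phi^\varepsilon(t)$ are bounded in $n$ and $t$. By (21), the sequences $Y_n(t\pm\delta_n)^2$ are uniformly integrable. By (22), so is $Z_n(t)^2$. Thus $EZ_n(s)Z_n(t)\to EZ(s)Z(t)$, which is (4). ∎

**Proof of the Corollary.** By (13),

$$|Ee^{iu\eta}|^2\le\exp\Big(-\tfrac12u^2\sum_{|a_j|\le c_0/|u|}a_j^2\Big).$$

By hypothesis, this decreases faster than any power of $|u|$. So the characteristic function of $\eta$ is integrable, and $F$ has a bounded density. ∎

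**6. Counterexamples and nonlinear functions.** For a function $\eta_0=f(x)$, let $\delta_j(f)$ be the largest change in $f$ which can be produced by altering $x_j$ alone. For (1) with bounded $x_0$, it is proportional to $|a_j|$. Part (c) below shows that Theorem 1 depends on linearity, and cannot be deduced from the summability of these coefficients. Part (a) is the classical long memory effect (cf. [6]) and is included for completeness.

**Theorem 2.** *In each of the following cases, $\|Z_n\|$ is not bounded in probability.*

(a) *The $x_j$ are standard normal, and $(a_j)$ is any nonnegative sequence with $\sum a_j^2<\infty$ and $\sum a_j=\infty$.*

(b) *The $x_j$ take the values $\pm1$ with equal probabilities, and $(a_j)_{j\ge1}$ is a suitable positive summable sequence, which may be chosen below any prescribed positive sequence. Here $F$ is continuous.*

(c) *The $x_j$ are uniform on $[0,1]$, and $\eta_n=f(x_n,x_{n+1},\dots)$ for a suitable $f$ such that $\sum_j\delta_j(f)<\infty$ and $F$ has a density bounded by $2$.*

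**Proof.** (a) Normalize so that $E\eta_0^2=1$. The correlations $r_k$ are nonnegative, tend to zero, and have an infinite sum. Hence $n^{-1}\operatorname{Var}S_n\eta\to\infty$. By the Hermite expansion,

$$1\{\eta\le0\}-\tfrac12=-(2\pi)^{-1/2}\eta+g(\eta),\qquad|Eg(\eta_0)g(\eta_k)|\le r_k^2 .$$

So $\operatorname{Var}S_ng(\eta)=o(\operatorname{Var}S_n\eta)$. Since $S_n\eta$ is normal, $Z_n(0)$ is not bounded in probability.

(b) Divide the positive integers into consecutive blocks of odd lengths $n_i$. Let $a_j=\varepsilon_i$ on the $i$-th block. Choose the $\varepsilon_i$ as small as is prescribed, and such that $\sum_{l>i}n_l\varepsilon_l<\varepsilon_i/2$. The value of $\eta_0$ determines all the block sums of the $x_j$, and so $F$ is continuous.

For $i\ge2$, put $y=\sum_{l<i}n_l\varepsilon_l$ and $p_i=2^{-(n_1+\dots+n_{i-1})}$. Then $\eta_0\in(y-\varepsilon_{i-1},y]$ exactly when all $x_j$ in the first $i-1$ blocks equal $1$ and the $i$-th block sum is negative. So this interval has probability $p_i/2$.

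Let $n=\lfloor n_i/100\rfloor$, with $n_i$ large. The $i$-th block sum for $\eta_0$ exceeds $n_i^{1/2}$ with probability at least $0.15$. By Kolmogorov's inequality, it changes by more than $n_i^{1/2}$ during the next $n$ steps with probability at most $0.02$. Thus, with probability at least $0.1$, none of $\eta_1,\dots,\eta_n$ falls in the interval, and then $\|Z_n\|\ge n^{1/2}p_i/4$. It remains to choose the $n_i$ so that $n_i^{1/2}p_i\to\infty$.

(c) For $i\ge1$, put $M_i=2^{8^i}$. Choose an integer $N_i$ so large that $\sigma_i=2^{-i}N_i^{-1/2}$ satisfies $M_i\sigma_i\le8^{-i}$. Take disjoint intervals $J_i\subset[0,1]$, each divided into $M_i$ cells of length $2\sigma_i$ with centers $t_{ic}$.

Let $r_1,r_2,\dots$ be the Rademacher functions. Put $y_{ic}=N_i^{-1/2}\sum_{j=1}^{N_i}r_c(x_j)$, and let $\bar y$ denote the point of $[-1,1]$ nearest to $y$. Define

$$f(x)=x_0+\tfrac12\sum_{i,c}(\sigma_i-|x_0-t_{ic}|)_+\,\bar y_{ic}.$$

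As a function of $x_0$, $f$ maps each cell onto itself and has slope at least $1/2$. So the density of $\eta_0$ is at most $2$. Also $\delta_0(f)\le1$, and $\delta_j(f)\le\sum_{i:N_i\ge j}2^{-i}/N_i$ for $j\ge1$. Hence $\sum\delta_j(f)\le2$.

With $\vartheta(y)=\bar y/(2+|\bar y|)$,

$$1\{\eta_0\le t_{ic}\}=1\{x_0\le t_{ic}-\sigma_i\vartheta(y_{ic})\}.$$

This depends on $x_0,\dots,x_{N_i}$ only. So, for fixed $i$, the vector $(Z_n(t_{ic}))_c$ converges in law to a centered Gaussian vector $(\zeta_c)$.

Let $\Phi$ be the difference of these indicators for two cells $c\ne c'$. Projecting $S_n\Phi$ onto sums of functions of single variables shows that $\|\zeta_c-\zeta_{c'}\|_2$ is at least the $L^2[0,1]$ norm of

$$z\mapsto\sum_{j=0}^{N_i}\{E(\Phi\mid x_j=z)-E\Phi\}.$$

The term $j=0$ has norm at most $|J_i|^{1/2}=o(2^{-i})$. The other terms add up to $-2^{-i}\gamma_i(r_c-r_{c'})$, where $\gamma_i=Ey_{ic}\vartheta(y_{ic})$. Since $Ey_{ic}^2=1$ and $Ey_{ic}^4\le3$, the $\gamma_i$ are bounded away from zero.

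By Sudakov's inequality [13], for large $i$, $E\max_c|\zeta_c|$ is at least a constant multiple of $2^{-i}(\log M_i)^{1/2}$, which tends to infinity. The mean of a Gaussian norm is at most a constant multiple of its median [13], so the medians tend to infinity as well. Therefore $\|Z_n\|$ is not bounded in probability. ∎

## REFERENCES

[1] Andrews, D. W. K., *Non-strong mixing autoregressive processes*, J. Appl. Probab. 21 (1984) 930–934.

[2] Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, *Algorithmic stability for adaptive data analysis*, Proc. 48th ACM Symposium on Theory of Computing (2016) 1046–1059.

[3] Berkes, I., S. Hörmann and J. Schauer, *Asymptotic results for the empirical process of stationary sequences*, Stochastic Process. Appl. 119 (2009) 1298–1324.

[4] Billingsley, P., *Convergence of probability measures*, Wiley, New York (1968).

[5] Dedecker, J., *An empirical central limit theorem for intermittent maps*, Probab. Theory Related Fields 148 (2010) 177–195.

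[6] Dehling, H. and M. S. Taqqu, *The empirical process of some long-range dependent sequences with an application to U-statistics*, Ann. Statist. 17 (1989) 1767–1783.

[7] Dehling, H., O. Durieu and D. Volný, *New techniques for empirical processes of dependent data*, Stochastic Process. Appl. 119 (2009) 3699–3718.

[8] del Barrio, E., E. Giné and C. Matrán, *Central limit theorems for the Wasserstein distance between the empirical and the true distributions*, Ann. Probab. 27 (1999) 1009–1071.

[9] Doukhan, P. and D. Surgailis, *Functional central limit theorem for the empirical process of short memory linear processes*, C. R. Acad. Sci. Paris Sér. I 326 (1998) 87–92.

[10] Durieu, O. and M. Tusche, *An empirical process central limit theorem for multidimensional dependent data*, J. Theoret. Probab. 27 (2014) 249–277.

[11] Esseen, C. G., *On the concentration function of a sum of independent random variables*, Z. Wahrsch. Verw. Gebiete 9 (1968) 290–308.

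[12] Halász, G., *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. 8 (1977) 197–211.

[13] Ledoux, M. and M. Talagrand, *Probability in Banach spaces*, Springer, Berlin (1991), Chapter 3.

[14] Phandoidaen, N. and S. Richter, *Empirical process theory for nonsmooth functions under functional dependence*, arXiv:2108.08512 (2021).

[15] Wu, W. B., *Empirical processes of stationary sequences*, Statist. Sinica 18 (2008) 313–333.

[16] Yoshihara, K., *Billingsley's theorems on empirical processes of strong mixing sequences*, Yokohama Math. J. 23 (1975).
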